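# The Price of a Long-Term Constraint in Online Omniprediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An omnipredictor publishes one stream of forecasts that lets every downstream agent compete with a class of benchmark policies. For binary outcomes and unconstrained agents, serving all agents costs no more than serving one: each gets $\tilde O(\sqrt T)$ regret. Bechavod, Lu and Roth extended online omniprediction to agents with long-term constraints, using a forecaster that is given a finite list of agents and simulates each of them. We determine what it costs to do without the list.

With one constraint, against policies that satisfy it in expectation in every round, the optimal bound on regret plus constraint violation for all agents is $\tilde\Theta(T^{2/3})$, although any one agent can be served at rate $\tilde O(\sqrt T)$. For families $\mathcal N$ of agents with at most $K$ actions each, the optimal bound is
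$$\tilde\Theta\Big(\sqrt{T\cdot\min\{K,\ \ln|\mathcal N|,\ T^{1/3}\}}\Big).$$
The lower bound allows arbitrary broadcasts of polynomially many bits per round and arbitrary agent algorithms. We also give a polynomial-time forecaster that knows nothing about the agents and handles any number of constraints. It attains $\tilde O(T^{3/4})$ against the same benchmark, and $\tilde O(\sqrt T)$ against policies that satisfy the realized constraints in every round.

## 1 Introduction

In online omniprediction, a forecaster sees a feature $x_t$ and publishes a prediction $p_t$ of an outcome $y_t$. An agent with utility function $u$ sees the prediction but not the feature, and chooses an action $a_t$. The agent wants small regret
$$\mathrm{Reg}(h)=\sum_{t=1}^T\big(u(h(x_t),y_t)-u(a_t,y_t)\big)$$
to every policy $h$ in a benchmark class. For binary outcomes, this division of labor is essentially free. A forecaster that is never told $u$ can guarantee $\tilde O(\sqrt T)$ regret to all agents at once, however many actions they have (Kleinberg et al., 2023; Okoroafor et al., 2025).

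Many agents must also respect a budget or meet a quota. Such an agent has constraint functions $c_1,\dots,c_J$ and needs a small cumulative constraint violation,
$$\mathrm{CCV}=\max\Big\{0,\ \max_j\sum_{t=1}^T c_j(a_t,y_t)\Big\}.$$
Bechavod, Lu and Roth (2025a) introduced omniprediction for these agents and identified its central tension. Forecasts are meant to be made independently of decisions, yet a constraint links an agent's decisions over time in a way particular to that agent. Their forecaster deals with this by taking a finite set $\mathcal N$ of agents as input and tracking the state of each one. Their regret bounds grow with the number of actions and with $\sqrt{\ln|\mathcal N|}$.

This leaves the basic question open. *Can one forecaster serve all constrained agents at the rate at which it could serve any one of them?*

We show that it cannot, and we find the optimal rate for one constraint. A single quota raises the rate from $\sqrt T$ to $T^{2/3}$. This happens even if the quota is public, is the same for everyone, and does not depend on the outcome. No stronger notion of calibration and no cleverer decision rule avoids the loss.

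### 1.1 Our Results in More Detail

We use binary outcomes and the policy versions of the two benchmarks of Bechavod et al. (2025a). The *realized* benchmark contains the policies that satisfy the constraints in every round. The *in-expectation* benchmark contains those that satisfy them on average over each round's distribution of features and outcomes. Policies of the second kind can use a budget in the ordinary way, spending on some features and saving on others.

The table gives bounds on regret plus violation, up to logarithmic factors and for fixed $J$.

| Constraints and benchmark | One known agent | All agents at once |
|---|---|---|
| None | $\sqrt T$ | $\sqrt T$ (Okoroafor et al., 2025) |
| Any number, realized | $\sqrt T$ | $\sqrt T$ (Theorem 2) |
| **One, in expectation** | $\sqrt T$ | **$T^{2/3}$, tight** (Theorems 1 and 3) |
| Two, in expectation | $\sqrt T$ | between $T^{2/3}$ and $T^{5/7}$ |
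| More, in expectation | $\sqrt T$ | between $T^{2/3}$ and $T^{3/4}$ |

**Handling Constraints via Prices.** Our agents put a price on each constraint and best respond to the prediction. They double a cap on their prices whenever their violation becomes large. This requires no strictly feasible action (Section 3).

**Making Predictions.** An agent with one constraint responds to two numbers, the prediction and the price. A convexity argument shows that $O(1/\varepsilon)$ of its actions contain an $\varepsilon$-optimal response to every such pair. So every agent can imitate one of $\exp(\tilde O(1/\varepsilon))$ fixed agents, all of which the forecaster can simulate. Balancing $\varepsilon T$ against $\sqrt{T/\varepsilon}$ gives $T^{2/3}$ (Section 4).

**The Lower Bound.** The main technical contribution is that this enumeration is optimal (Section 5). The construction has three ingredients.

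1. We place a binary decision in each cell of a grid of roughly $m\times m$ pairs of outcome mean and price. A wrong decision costs about $1/m^2$ per round. The right decision depends on a small perturbation of the price, which takes about $m^4$ rounds to learn. Spending that long in each cell gives $T\approx m^6$ and a loss of about $T^{2/3}$.
2. One of many benchmark policies makes every decision correctly. The agent's private fees mask that policy, so that the forecaster's data are independent of which policy it is. The forecaster cannot relay the advice of all policies.
3. The agent might recover its loss by meeting its quota when doing so is cheap. To prevent this, we make the price a martingale. A walk with steps of size $1/m$ stays bounded for about $m^2$ steps, which is just enough to visit a constant fraction of the cells.

**Scope.** The lower bound uses two features of the model: agents never observe features, and benchmark policies are feasible on average over features. Our upper bounds concern external regret. They do not subsume the results of Bechavod et al. on swap regret, vector outcomes, subsequence regret or horizon-free violation. We leave open the exact exponent for $J\ge2$, and whether $T^{2/3}$ can be attained in polynomial time.

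### 1.2 Related Work

**Omniprediction and Prediction for Downstream Agents.** Omniprediction is due to Gopalan et al. (2022), and its online form to Garg et al. (2024). Our upper bounds follow the outcome-indistinguishability argument of Gopalan et al. (2023) and use conditionally unbiased predictions (Noarov et al., 2023). That threshold tests suffice for best responses is due to Okoroafor et al. (2025), building on Kleinberg et al. (2023). Roth and Shi (2024) and Rivkin et al. (2026a) serve all unconstrained agents with a bounded number of actions.

Rivkin et al. (2026b) show that with three or more outcomes, unconstrained omniprediction is already harder than minimizing one loss. Their lower bounds, which concern best-responding agents, also hide signs in the loss function. We work with binary outcomes so that the entire gap is caused by the constraint.

**Omniprediction with Constraints.** Hu et al. (2023) and Globus-Harris et al. (2023) post-process predictors to satisfy constraints in the batch setting. The closest work is Bechavod et al. (2025a) and its sequel (2025b). The sequel gives stateless agents and dynamic regret bounds, again for a finite list of agents. It contains a $T^{2/3}$ upper bound with a different cause, the absence of a feasibility margin. To our knowledge, no earlier lower bound separates constrained from unconstrained online omniprediction.

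**Online Learning with Long-Term Constraints.** Mannor et al. (2009) showed that a learner cannot compete with actions that are feasible only on average over the whole horizon. For a single learner and per-round benchmarks, primal-dual methods (Mahdavi et al., 2012) now give $\tilde O(\sqrt T)$ rates without strict feasibility (Sinha and Vaze, 2024; Yu et al., 2026). Our price updates belong to this family. Fikioris et al. (2026) weight calibration errors by a dual variable for one budgeted learner, as our tests in Lemma 3 do.

Our proofs also borrow three classical ideas. They are the approximation of convex bodies by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975), martingale multipliers in stochastic optimization (Rockafellar and Wets, 1976), and the one-way communication bound for indexing (Kremer et al., 1999).

## 2 Model and Preliminaries

Let $\mathcal X$ be a feature space, let outcomes lie in $\{0,1\}$, and let $T\ge2$. An *agent* has a finite action set $\mathcal A$, a utility $u:\mathcal A\times\{0,1\}\to[0,1]$, and constraints $\mathbf c=(c_1,\dots,c_J)$ with $c_j:\mathcal A\times\{0,1\}\to[-1,1]$. For any such function $f$, write
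$$\Delta f(a)=f(a,1)-f(a,0),\qquad f(a,p)=f(a,0)+p\,\Delta f(a)\quad\text{for }p\in[0,1].$$

Let $\mathcal N$ be a possibly infinite set of agents. Round $t\in[T]$ proceeds as follows.

1. Knowing the past, the adversary chooses a distribution $D_t$ on $\mathcal X\times\{0,1\}$. The pair $(x_t,y_t)$ is drawn from $D_t$.
2. The forecaster sees $x_t$ and broadcasts a message of $B$ bits.
3. Each agent chooses $a_t$ using the messages so far and the earlier outcomes.
4. The outcome $y_t$ is revealed to everyone.

A *$B$-bit protocol* consists of a forecaster and a decision rule for each agent. These may depend on $\mathcal N$ and on the class $\mathcal G$ below, and may share randomness. Some limit on $B$ is needed for the problem to have content, since otherwise the forecaster could broadcast $x_t$. In our upper bounds, the message is a prediction $p_t\in P:=\{0,1/T,\dots,1\}$.

As in Gopalan et al. (2023), we measure the complexity of benchmark policies by the tests needed to audit their payoffs. Let $\mathcal G$ be a finite nonempty class of functions $\mathcal X\to[-1,1]$. Let $\overline{\mathcal G}$ be the set of combinations $\sum_g\beta_g g$ with $\sum_g|\beta_g|\le1$. We call $(\mathcal X,\mathcal G,\mathcal N)$ an *instance*.

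**Definition 1 (Auditable Policy).** A policy $h:\mathcal X\to\mathcal A$ is *auditable* for $(u,\mathbf c)$ if $\overline{\mathcal G}$ contains $x\mapsto\Delta u(h(x))$, and contains $x\mapsto c_j(h(x),y)$ for all $j$ and $y$.

**Remark 1.** If $1\in\mathcal G$, all constant policies are auditable. For another example, let $\mathcal H$ be a finite class of maps $\mathcal X\to P$, and let $\mathcal G=\{\mathbf 1[h(\cdot)\ge\theta]:h\in\mathcal H,\theta\in P\}$. After payoffs are divided by 3, every $h\in\mathcal H$ is auditable for every agent with action set $P$ whose payoffs are 1-Lipschitz in the action. This is the usual setting of omniprediction.

**Definition 2 (Benchmark Classes).** Let $\bar c=\max\{0,c_1,\dots,c_J\}$. Define
$$\mathcal H^{\mathbb E[\mathbf c]}=\{h\text{ auditable for }(u,\mathbf c):\ \mathbb E_{(x,y)\sim D_t}[c_j(h(x),y)]\le0\text{ for all }t,j\},$$
$$\mathcal H^{\mathbf c}=\{h\text{ auditable for }(u,\bar c):\ c_j(h(x_t),y_t)\le0\text{ for all }t,j\}.$$

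For constant policies, these are the two classes of Bechavod et al. (2025a). We write $\mathrm{Reg}(\mathcal B)=\sup_{h\in\mathcal B}\mathrm{Reg}(h)$. We write $\mathrm{Reg}(h,I)$ and $\mathrm{CCV}(I)$ when the sums are restricted to an interval $I$. Guarantees apply to agents whose benchmark class is nonempty. The notation $\tilde O$ hides factors polylogarithmic in $T$, $|\mathcal G|$ and the inverse failure probability $1/\delta$.

## 3 Price-Based Algorithms and Cumulative Constraint Violation Bounds

Agents act in *runs*. A run $(s,\Lambda)$ has a starting round $s$ and a price cap $\Lambda\in\{1,2,4,\dots\}$ with $\Lambda\le T$. In round $t\ge s$, it holds weights $\pi_t=(\pi_{t,1},\dots,\pi_{t,J})\ge0$ with sum at most 1. It plays
$$a_t=\arg\max_a\mathcal L_t(a,p_t),\qquad\text{where}\quad \mathcal L_t(a,y)=u(a,y)/\Lambda-\pi_t\cdot\mathbf c(a,y),$$
and breaks ties by a fixed order. Note that $|\Delta\mathcal L_t|\le3$. A run depends only on predictions and outcomes, so it is well defined whether or not the agent follows it.

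> **Algorithm 1 (Weights of a run with block length $\ell\le T$).** Set $c_0\equiv0$ and $\eta=\sqrt{\ln(J+1)/(\ell T)}$. Cut the rounds $s,s+1,\dots$ into blocks of length $\ell$. In round $t$, let $C_j$ be the sum of $c_j(a_\tau,y_\tau)$ over the completed blocks, and set $\pi_{t,j}=e^{\eta C_j}/\sum_{i=0}^Je^{\eta C_i}$.

This is exponential weights on at most $2T/\ell$ blocks with gains in $[-\ell,\ell]$. By its standard guarantee (Appendix B), every interval $I$ starting at $s$ satisfies
$$\mathrm{CCV}(I)-\sum_{t\in I}\pi_t\cdot\mathbf c(a_t,y_t)\le2\sqrt{\ell T\ln(J+1)}.\tag{1}$$

> **Algorithm 2 (Doubling the cap, with parameter $R\ge1$).** Begin with the run $(1,1)$. After round $t$ of the run $(s,\Lambda)$, if $\mathrm{CCV}([s,t])>3R$ and $2\Lambda\le T$, switch to the run $(t+1,2\Lambda)$.

**Definition 3 (Good Runs).** An agent's runs are *$R$-good* for a class $\mathcal B$ if, for every run $(s,\Lambda)$, every interval $I$ starting at $s$, and every $h\in\mathcal B$, the actions of that run satisfy
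$$\mathrm{Reg}(h,I)/\Lambda+\mathrm{CCV}(I)\le R.$$

**Proposition 1.** *If the runs are $R$-good for a nonempty class $\mathcal B$, then Algorithm 2 has $\mathrm{Reg}(\mathcal B)\le R$ and $\mathrm{CCV}\le4R\log_2(2T)$.*

*Proof.* Fix $h\in\mathcal B$. If a run with cap $\Lambda$ reaches $\mathrm{CCV}(I)>3R$, then
$$-T\le\mathrm{Reg}(h,I)<-2\Lambda R.$$
Hence $2\Lambda\le T$, and the agent does switch. It follows that every run used has violation at most $3R+1\le 4R$. At most $\log_2(2T)$ runs are used, which proves the violation bound.

Each abandoned run with cap $\Lambda$ has regret below $-2\Lambda R$. The final run, with cap $\Lambda'$, has regret at most $\Lambda'R$. If $\Lambda'>1$, the preceding run had cap $\Lambda'/2$ and cancels this term. Otherwise the regret is at most $R$. ∎

To show that runs are good, we use the identity
$$\mathrm{Reg}(h,I)/\Lambda+\mathrm{CCV}(I)=E_1+E_2+E_3+E_4+E_5.\tag{2}$$
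Here $E_1$ is the left side of (1), and, with all sums over $t\in I$,
$$E_2=\sum\pi_t\cdot\mathbf c(h(x_t),y_t),\qquad E_3=\sum\Delta\mathcal L_t(h(x_t))\,(y_t-p_t),$$
$$E_4=\sum\big(\mathcal L_t(h(x_t),p_t)-\mathcal L_t(a_t,p_t)\big),\qquad E_5=\sum\Delta\mathcal L_t(a_t)\,(p_t-y_t).$$
The identity holds because $E_3+E_4+E_5=\sum\big(\mathcal L_t(h(x_t),y_t)-\mathcal L_t(a_t,y_t)\big)$.

## 4 Unbiased Predictions and Regret Bounds

A *test* $w$ specifies in each round a function $w_t:P\to[-1,1]$. This function may depend on $x_t$ and on the earlier features, predictions and outcomes. The next lemma is a form of the guarantee of Noarov et al. (2023). Appendix A gives a proof.

**Lemma 1.** *Let $\mathcal W$ be a finite nonempty set of tests, let $\delta\in(0,1)$, and let $\Gamma=\ln(2|\mathcal W|T^2/\delta)$. There is a forecaster such that, against every adversary, with probability at least $1-\delta$,*
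$$\Big|\sum_{t\in I}w_t(p_t)(y_t-p_t)\Big|\le3\sqrt{\Gamma|I|}\qquad\text{for all }w\in\mathcal W\text{ and all intervals }I.$$
*It runs in time polynomial in $T$ and $|\mathcal W|$, given the values of the tests.*

Our main upper bound is the following. The exponent $(J+1)/(J+5)$ equals $1/3$ when $J=1$.

**Theorem 1.** *Fix $J\ge1$. Suppose each agent in $\mathcal N$ has $J$ constraints and at most $K$ actions, where $K=\infty$ and $|\mathcal N|=\infty$ are allowed. There is a protocol broadcasting predictions in $P$ such that, against every adversary, with probability at least $1-\delta$, all agents satisfy*
$$\max\{\mathrm{Reg}(\mathcal H^{\mathbb E[\mathbf c]}),\ \mathrm{CCV}\}\le\tilde O_J\Big(\sqrt{T\cdot\min\{K,\ \ln(2|\mathcal N|),\ T^{(J+1)/(J+5)}\}}\Big).$$

The proof uses two lemmas. The first shows that every agent can make do with few actions. For $\theta=(\theta_0,\dots,\theta_J)\ge0$, let
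$$f_a(\theta,p)=\theta_0u(a,p)-\sum_{j\ge1}\theta_jc_j(a,p).$$
Call $\mathcal A'\subseteq\mathcal A$ *$\varepsilon$-sufficient* if, for all $\theta\ge0$ and $p\in[0,1]$,
$$\max_{a\in\mathcal A'}f_a(\theta,p)\ge\max_{a\in\mathcal A}f_a(\theta,p)-\varepsilon\|\theta\|_1.$$

**Lemma 2.** *For $\varepsilon\in(0,1]$, every agent has an $\varepsilon$-sufficient set of $O_J(\varepsilon^{-(J+1)/2})$ actions.*

*Proof.* By homogeneity, take $\theta_0=1-\sum_{j\ge1}\theta_j$. Then $f_a$ is a quadratic polynomial with bounded coefficients in $z=(\theta_1,\dots,\theta_J,p)$, and $z$ ranges over a subset of $[0,1]^{J+1}$. For some $H$ depending only on $J$, all the functions $\phi_a(z)=f_a(z)+H\|z\|_2^2$ are convex.

Let $\Phi=\max_a\phi_a$, let $a(z)$ attain the maximum at $z$, and let $\gamma(z)=\nabla\phi_{a(z)}(z)$. Convexity gives
$$\Phi(z')\ge\phi_{a(z)}(z')\ge\Phi(z)+\langle\gamma(z),z'-z\rangle,$$
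and the same holds with $z$ and $z'$ exchanged. Setting $\psi(z)=z+\gamma(z)$, we obtain
$$\Phi(z')-\phi_{a(z)}(z')\le\langle\gamma(z')-\gamma(z),z'-z\rangle\le\tfrac14\|\psi(z')-\psi(z)\|_2^2.$$

The range of $\psi$ lies in a ball of radius $O_J(1)$ in $\mathbb R^{J+1}$. Partition the range into $O_J(\varepsilon^{-(J+1)/2})$ nonempty sets of diameter at most $2\sqrt\varepsilon$. For each set, choose one $z$ that $\psi$ maps into it, and keep the action $a(z)$. ∎

The second lemma shows that an agent can be served through a nearby agent that the forecaster simulates. A finite set $\mathcal M$ of agents *$\varepsilon$-covers* $(u,\mathbf c)$ if there are an $\varepsilon$-sufficient set $\mathcal A'$ and a *proxy* $(\hat u,\hat{\mathbf c})\in\mathcal M$ with the following property. The proxy's actions can be identified with $\mathcal A'$ so that corresponding utilities and constraint values differ by at most $1/T$.

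**Lemma 3.** *For every finite $\mathcal M$ and $\varepsilon\ge0$, there is a forecaster for which the following holds with probability at least $1-\delta$. For every $\varepsilon$-covered agent, the runs of its proxy with block length 1, evaluated with the agent's own payoffs, are $R$-good for $\mathcal H^{\mathbb E[\mathbf c]}$, where*
$$R=O\Big(J\sqrt{T\ln(J|\mathcal M||\mathcal G|T/\delta)}+\varepsilon T\Big).$$

*Proof.* The forecaster simulates every run of every member of $\mathcal M$. For a given run, let $\hat{\mathcal L}_t$ be its objective and let $a_t(p)$ be the action it would play on prediction $p$. Apply Lemma 1, with failure probability $\delta/2$, to the tests
$$g(x_t),\qquad \pi_{t,j}\,g(x_t),\qquad \tfrac13\Delta\hat{\mathcal L}_t(a_t(p)),$$
taken over all $g\in\mathcal G$, $j\in[J]$ and all runs. The tests of a run are zero before it starts. On every interval, all these tests have bias at most
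$$\beta=O\big(\sqrt{T\ln(J|\mathcal M||\mathcal G|T/\delta)}\big).$$

The weights $\pi_t$ are fixed before $(x_t,y_t)$ is drawn. Increase the constant in $\beta$ if necessary. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/2$,
$$\Big|\sum_{t\in I}\pi_{t,j}\big(g(x_t)\mathbf 1[y_t=y']-\mathbb E_{D_t}[g(x)\mathbf 1[y=y']]\big)\Big|\le\beta\tag{3}$$
for all runs and all $j$, $g$, $y'$ and $I$.

Now fix a covered agent, a run of its proxy, and $h\in\mathcal H^{\mathbb E[\mathbf c]}$. Let $\mathcal L_t$ use the run's weights and the agent's true payoffs, so that $|\mathcal L_t-\hat{\mathcal L}_t|\le2/T$ on $\mathcal A'$. We bound the five terms of (2).

- By (1) for the proxy, $E_1\le2\sqrt{T\ln(J+1)}+2$.
- Each $c_j(h(\cdot),y')$ lies in $\overline{\mathcal G}$, and $h$ is feasible in expectation. Summing (3) over $j$ and $y'$ gives $E_2\le2J\beta$.
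- We have $\Delta u(h(\cdot))\in\overline{\mathcal G}$ and $\Delta c_j(h(\cdot))\in2\overline{\mathcal G}$. The first two kinds of tests give $E_3\le(1+2J)\beta$.
- Since $\mathcal A'$ is $\varepsilon$-sufficient and $1/\Lambda+\|\pi_t\|_1\le2$, we have $E_4\le2\varepsilon T+4$.
- The third kind of test gives $E_5\le3\beta+4$. ∎

*Proof of Theorem 1.* Each agent applies Algorithm 2 to the runs of its proxy, measuring violation with its own constraints. By Lemma 3 and Proposition 1, it suffices to use the best of three covers.

- If $\mathcal N$ is finite, it $0$-covers its own members.
- Let $\mathcal M_k$ contain all agents with at most $k$ actions whose payoffs are multiples of $1/T$. Then $\ln|\mathcal M_k|=O(kJ\ln T)$. If $K$ is finite, $\mathcal M_K$ $0$-covers every agent in $\mathcal N$.
- By Lemma 2, $\mathcal M_k$ $\varepsilon$-covers every agent for some $k=O_J(\varepsilon^{-(J+1)/2})$. Taking $\varepsilon=T^{-2/(J+5)}$ makes both terms of $R$ equal to $\tilde O_J(T^{(J+3)/(J+5)})$. ∎

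### 4.1 A Polynomial-Time Forecaster for Any Number of Constraints

The last cover above has exponential size. We now give a forecaster that simulates no agents. It applies Lemma 1 to the tests $g(x_t)$ for $g\in\mathcal G$ and $\mathbf 1[p\ge\theta]$ for $\theta\in P$. These are the tests of Okoroafor et al. (2025), imposed on every interval.

**Theorem 2.** *This forecaster runs in time $\mathrm{poly}(T,|\mathcal G|)$. With probability at least $1-\delta$, the following holds for all agents at once, whatever their numbers of actions and constraints.*

1. *An agent competing with $\mathcal H^{\mathbf c}$ can guarantee*
$$\mathrm{Reg}(\mathcal H^{\mathbf c})\le\tilde O(\sqrt T)\qquad\text{and}\qquad\sum_{t=1}^T\bar c(a_t,y_t)\le\tilde O(\sqrt T).$$
*In particular, its violation is $\tilde O(\sqrt T)$ on every subsequence.*
2. *An agent competing with $\mathcal H^{\mathbb E[\mathbf c]}$ can guarantee regret and violation $\tilde O\big(T^{3/4}\sqrt{\ln(J+2)}\big)$.*

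*Proof.* Use Lemma 1 with failure probability $\delta/2$. Consider an interval $I'$ on which $\mathcal L_t=\mathcal L$ is constant, and let $a(p)$ be the best response to $p$. Adding the two optimality inequalities at $p<p'$ gives $\Delta\mathcal L(a(p))\le\Delta\mathcal L(a(p'))$.

So $p\mapsto\Delta\mathcal L(a(p))$ is nondecreasing with values in $[-3,3]$. It is therefore a combination of threshold tests with total absolute weight at most 9. Also $\Delta\mathcal L(h(\cdot))\in3\overline{\mathcal G}$ for auditable $h$. Hence $I'$ contributes at most $36\sqrt{\Gamma|I'|}$ to $E_3+E_5$. In both parts, agents best respond exactly, so $E_4\le0$.

For part 1, the agent replaces its constraints by the single constraint $\bar c$ and uses the constant weight $\pi_t=1$ in every run. Then $E_1=0$ because $\bar c\ge0$, and $E_2=0$ for $h\in\mathcal H^{\mathbf c}$. The runs are $36\sqrt{\Gamma T}$-good, and Proposition 1 applies.

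For part 2, the agent uses Algorithm 1 with $\ell=\lceil\sqrt T\rceil$. By Azuma–Hoeffding, with probability at least $1-\delta/2$, the sums in (3) without the weights $\pi_{t,j}$ are $O(\sqrt{\Gamma|I|})$ for all $g$, $y'$ and $I$. On one block, $\pi_t\cdot\mathbf c(h(\cdot),y')$ is a fixed member of $\overline{\mathcal G}$. So each of the $O(\sqrt T)$ blocks contributes $O(\sqrt{\Gamma\ell})$ to $E_2+E_3+E_5$. Inequality (1) bounds $E_1$, and Proposition 1 applies again. ∎

## 5 A Matching Lower Bound for One Constraint

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that, for all integers $B,m\ge1$ and $T\ge m^6$, some instance has the following properties.*

- *All agents share one action set $\mathcal A$ and one constraint, which does not depend on the outcome. Their utilities differ only by terms that do not depend on the outcome.*
- *$|\mathcal A|\le6500m^2$, $\ \ln|\mathcal N|\le6500m^2$, and $|\mathcal G|\le2\cdot10^5BT$.*
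- *For every $B$-bit protocol, there are an agent and a fixed sequence $D_1,\dots,D_T$ with $\mathcal H^{\mathbb E[\mathbf c]}\ne\emptyset$ such that*
$$\mathbb E\big[\mathrm{Reg}(\mathcal H^{\mathbb E[\mathbf c]})+\mathrm{CCV}\big]\ge\kappa\,m\sqrt T.$$

Taking $m=\lfloor T^{1/6}\rfloor$ gives $\Omega(T^{2/3})$. We first describe the instance and a random choice of agent and distributions. We then show that regret plus violation is at least a multiple of the number of mistakes the agent makes, and that every protocol makes $\Omega(T)$ mistakes.

### 5.1 The Construction

Set
$$n=40m,\qquad M=m^2,\qquad \alpha=\frac{1}{2^{11}n^2},\qquad \rho=\frac{m^3}{16\sqrt T}\le\frac1{16},\qquad N=10^5BT.$$
A *cell* is a pair $e=(i,j)$ of a *level* $i\in\{n,\dots,3n\}$ and a *site* $j\in[n]$.

**Agents.** There is one agent for each vector $\omega$ that assigns a value $\omega_e\in\{-2,0,2\}$ to every cell. An action $a$ supplies a quantity $b(a)$, makes a report $v(a)$, and pays a fee $\varphi^\omega(a,y)$.

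| Action | $b(a)$ | $v(a)$ | $\varphi^\omega(a,y)$ |
|---|---|---|---|
| $\mathsf{produce}(e,\sigma)$, for $e=(i,j)$ and $\sigma=\pm1$ | $i+\frac\sigma4$ | $\frac12+\frac j{2n}$ | $\alpha\,b(a)^2+\frac12\alpha\rho\,\sigma\,\omega_e$ |
| $\mathsf{trade}(\sigma)$, for $\sigma\in\{-1,0,1\}$ | $\frac\sigma4$ | $\frac14$ | $\frac18\,b(a)\,(y-\frac14)$ |

The utility and the constraint are
$$u^\omega(a,y)=\tfrac12-\tfrac14(y-v(a))^2-\varphi^\omega(a,y),\qquad c(a)=\frac{n/2-b(a)}{4n}.$$
Thus the agent must supply $n/2$ units per round on average. Fees have absolute value at most $1/32$, so $u^\omega\in[0,1]$. Also $|c|\le1$. There are $2n(2n+1)+3$ actions and $3^{n(2n+1)}$ agents, within the claimed bounds.

**Policies.** A feature is a triple $(\tau,e,s)$. It consists of a type $\tau\in\{\text{production},\text{trading},\text{idle}\}$, a cell $e$, and an advice vector $s\in\{\pm1\}^N$. For $r\in[N]$, the policy $h_r$ plays
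$$\mathsf{produce}(e,s_r),\qquad\mathsf{trade}(-s_r),\qquad\mathsf{trade}(0)$$
on the three types, respectively. Let $\mathcal G$ consist of the functions $\Delta u^\omega(h_r(\cdot))$ and $c(h_r(\cdot))$. They do not depend on $\omega$. Hence $|\mathcal G|\le2N$, and every $h_r$ is auditable for every agent.

**The random agent.** Draw the following uniformly and independently:

- a sign $\xi_e$ for each cell;
- a table $S$ of signs $S_{e,r}$, one for each cell and policy;
- an index $r^*\in[N]$.

Put $\sigma^*_e=S_{e,r^*}$. The agent is $\omega=\xi-\sigma^*$. The *price* of the cell $e=(i,j)$ is $z(e)=i+\rho\xi_e$.

**The walk.** Start from $i_0=z_0=2n$. For $k=1,\dots,M$, choose a cell $e_k$, with level $i_k$ and price $z_k=z(e_k)$, as follows.

If $i_{k-1}\in\{n,3n\}$, the walk is *absorbed* and $e_k=e_{k-1}$. Otherwise, draw a uniform site $j_k$. The two *candidates* are $e^\pm=(i_{k-1}\pm1,j_k)$. Take $e_k=e^+$ with probability
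$$\frac{z_{k-1}-z(e^-)}{z(e^+)-z(e^-)},$$
and take $e_k=e^-$ otherwise.

Given $\xi$, the sequence $(z_k)$ is a martingale. Both $z_{k-1}-z(e^-)$ and $z(e^+)-z_{k-1}$ lie in $[7/8,9/8]$. So each candidate is chosen with probability at least $7/16$, and every squared step is at most 2.

**The distributions.** Split time into $M$ phases of $L=\lfloor T/M\rfloor$ rounds, adding leftover rounds to the last phase. Note that $ML\ge T/2$. In phase $k$, with $e_k=(i,j)$, rounds are drawn independently as follows.

- The cell is $e_k$, and the advice is the row $S_{e_k,\cdot}$.
- The production and trading types each have probability $n/(2i)\in[1/6,1/2]$. The idle type has the remaining probability.
- The outcome has mean $q=\frac12+\frac j{2n}$ in production rounds, and $q=\frac14+16\alpha z_k$ in other rounds. The latter lies in $[1/4,5/16]$.

Every policy $h_r$ supplies the expected quantity
$$\frac n{2i}\Big(i+\frac{s_r}4\Big)-\frac n{2i}\cdot\frac{s_r}4=\frac n2.$$
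Therefore
$$\mathbb E_{D_t}[c(h_r(x))]=0\quad\text{for all }t\text{ and }r,\tag{4}$$
and $h_{r^*}\in\mathcal H^{\mathbb E[\mathbf c]}$.

### 5.2 Mistakes Cost Regret or Violation

A *mistake* is a production round in which $a_t\ne h_{r^*}(x_t)$. Let $X$ be the number of mistakes, and let $\lambda_k=8n\alpha z_k\in[0,1]$.

**Lemma 4.** *In every round of phase $k$, the action $h_{r^*}(x_t)$ maximizes $u^\omega(a,q)-\lambda_kc(a)$. In a production round, every other action is worse by at least $\alpha\rho$.*

*Proof.* Write $z=z_k$ and $e=e_k$. Up to terms that do not depend on $a$, the objective is
$$F(a)=-\tfrac14(q-v(a))^2-\varphi^\omega(a,q)+2\alpha z\,b(a).$$
For the two kinds of action, this is
$$F(\mathsf{produce}(e',\sigma))=-\tfrac14(q-v)^2+\alpha z^2-\alpha(b-z)^2-\tfrac12\alpha\rho\sigma\omega_{e'},$$
$$F(\mathsf{trade}(\sigma))=-\tfrac14(q-\tfrac14)^2+\tfrac\sigma4\big(2\alpha z-\tfrac18(q-\tfrac14)\big).$$

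In a trading or idle round, the coefficient of $\sigma$ in the second formula vanishes. All three trades then have the same value, which is at least $-1/1024$. Every production action has $v-q\ge3/16$, so its value is at most
$$-\tfrac9{1024}+\alpha(z^2+\rho)\le-\tfrac9{1024}+16\alpha n^2=-\tfrac1{1024}.$$

In a production round, $\xi_e-\omega_e=\sigma_e^*$ gives
$$F(\mathsf{produce}(e,\sigma))=\alpha\big(z^2-\tfrac1{16}-\rho^2+\tfrac12\rho\,\sigma\sigma^*_e\big).$$
So the sign $\sigma_e^*$ beats the other sign by exactly $\alpha\rho$. The other sign has value at least $\alpha(z^2-1/8)$, and all remaining actions fall below this value:

- A production action at another level has $|b-z|\ge11/16$. Its value is at most $\alpha(z^2-\frac{121}{256}+\rho)$.
- A production action at another site has $\frac14(q-v)^2\ge\frac1{16n^2}=128\alpha$. Its value is at most $\alpha(z^2-128+\rho)$.
- With $d=q-\frac14\ge\frac14$, a trade has value at most $-\frac{d^2}4+\frac d{32}+\frac{\alpha z}2\le\frac{\alpha z}2$. Here $z\ge39$. ∎

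The next lemma uses the martingale property to show that the agent gains nothing by moving its supply between phases.

**Lemma 5.** *For every protocol, $\mathbb E[\mathrm{Reg}(h_{r^*})+\mathrm{CCV}]\ge\alpha\rho\,\mathbb E[X]$.*

*Proof.* Let round $t$ lie in phase $k$. Given $\xi$, $S$, $r^*$, the past, $x_t$ and $a_t$, the outcome $y_t$ has mean $q$. Lemma 4 and (4) therefore give
$$\mathbb E\big[u^\omega(h_{r^*}(x_t),y_t)-u^\omega(a_t,y_t)\big]+\mathbb E[\lambda_kc(a_t)]\ge\alpha\rho\Pr[t\text{ is a mistake}].$$

Now condition on $\xi$, $S$, $r^*$, the protocol's randomness, and everything up to the end of phase $k$. This fixes $a_t$. Later steps of the walk use new randomness, so $\lambda_M$ has conditional mean $\lambda_k$. Hence $\mathbb E[\lambda_kc(a_t)]=\mathbb E[\lambda_Mc(a_t)]$. Sum over $t$ and use $\lambda_M\sum_tc(a_t)\le\mathrm{CCV}$. ∎

### 5.3 Every Protocol Makes Many Mistakes

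Call phase $k$ *fresh* if $i_{k-1}\notin\{n,3n\}$ and neither of its candidates was a candidate in an earlier phase.

**Lemma 6.** *The expected number of fresh phases is at least $M/2$.*

*Proof.* Absorption implies $|z_M-z_0|\ge n/2$. Since $\mathbb E(z_M-z_0)^2\le2M$, absorption has probability at most $8M/n^2=1/200$.

Suppose phase $k$ shares a candidate with an earlier phase $k'$. Then $|i_{k-1}-i_{k'-1}|\le2$ and $j_k=j_{k'}$. Given the past, the second event has probability $1/n$. It remains to count how often the first event occurs before absorption.

Condition on $\xi$ and on the walk up to step $k'-1$, and fix a level $l\notin\{n,3n\}$. The process $|z_k-l|$ is a submartingale. On each step taken from level $l$, it increases by at least $15/16-1/16=7/8$. Its expected total increase is at most $\mathbb E|z_M-z_{k'-1}|\le\sqrt{2M}$. So the expected number of steps taken from level $l$ is at most $\frac87\sqrt{2M}\le2m$.

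At most five levels are within distance 2 of $i_{k'-1}$. Summing over $k'$, the expected number of phases that repeat a candidate is at most $M\cdot10m/n=M/4$. Finally, $M-M/4-M/200\ge M/2$. ∎

For the next two lemmas, fix the protocol's randomness. Let $Z$ consist of $\xi$, the walk, and all types and outcomes. Let $W$ be the string of all messages. By construction, $Z$, $S$ and $r^*$ are independent, and $W$ is a function of $(S,Z)$.

The agent's actions are determined by $\omega=\xi-\sigma^*$, the messages and the outcomes. Hence
$$X=\Psi(Z,W,\sigma^*)$$
for a fixed function $\Psi$ with values in $[0,T]$. Let $\sigma'$ be a uniform sign vector independent of everything else, and put $X'=\Psi(Z,W,\sigma')$. This counts the mistakes of the agent $\omega'=\xi-\sigma'$ when the correct signs are $\sigma'$, which are unrelated to the advice.

**Lemma 7.** *$\mathbb E[X]\ge\mathbb E[X']-T/440$.*

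*Proof.* Let $S^r$ be column $r$ of the table. The Kullback–Leibler divergence from the law of $(Z,W,r^*,\sigma^*)$ to the law of $(Z,W,r^*,\sigma')$ equals
$$\frac1N\sum_{r=1}^NI(S^r;Z,W)\le\frac1NI(S;Z,W)=\frac1NI(S;W\mid Z)\le\frac{BT\ln2}N=\frac{\ln2}{10^5}.$$
The first inequality holds because the columns are independent. The equality holds because $S$ and $Z$ are independent. By Pinsker's inequality, the two laws are within total variation distance $1/440$. ∎

**Lemma 8.** *$\mathbb E[X']\ge T/220$.*

*Proof.* Fix a phase $k$ and a round $t$ among its first $L$ rounds. Condition on $S$, on the cells, types and outcomes of earlier phases, and on $j_k$. This determines whether the phase is fresh. Suppose that it is.

Let $e$ be either candidate, and condition further on $(\xi_{e'},\sigma'_{e'})$ for all $e'\ne e$. Since $e$ was never a candidate before, no earlier draw depended on $\xi_e$. Thus $(\xi_e,\sigma'_e)$ is still uniform on $\{\pm1\}^2$.

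Consider the two cases $\xi_e=\sigma'_e=1$ and $\xi_e=\sigma'_e=-1$, each of probability $1/4$. In both, $\omega'_e=0$, so the agent is the same. In each case, with probability at least $\frac7{16}\cdot\frac16=\frac7{96}$, the walk enters $e$ and round $t$ is a production round.

Given that event, $a_t$ is the same function, in both cases, of the earlier types and outcomes of the phase. The two laws of these observations differ only in the outcome means of non-production rounds. Those means lie in $[1/4,5/16]$ and differ by $32\alpha\rho\le2^{-10}m/\sqrt T$. Since $L\le T/m^2$, the divergence between the two laws is at most
$$L\cdot\tfrac{16}3(32\alpha\rho)^2<\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The correct action differs between the two cases, so the two conditional probabilities of a mistake sum to at least $1/2$.

The probability that the walk enters $e$ and round $t$ is a mistake is therefore at least $\frac14\cdot\frac7{96}\cdot\frac12=\frac7{768}$. Remove the conditioning on the other cells' signs, and add the bounds for the two candidates. Given that the phase is fresh, round $t$ is a mistake with probability at least $7/384>1/55$. By Lemma 6,
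$$\mathbb E[X']\ge\frac M2\cdot\frac L{55}\ge\frac T{220}.\qquad∎$$

*Proof of Theorem 3.* Lemmas 7 and 8 give $\mathbb E[X]\ge T/440$ for every value of the protocol's randomness. By Lemma 5,
$$\mathbb E\big[\mathrm{Reg}(\mathcal H^{\mathbb E[\mathbf c]})+\mathrm{CCV}\big]\ge\frac{\alpha\rho T}{440}=\frac{m\sqrt T}{2^{15}\cdot1600\cdot440}.$$
The variables $\xi$, $S$, $r^*$ and the walk can all be drawn before play begins. Some value of them attains at least this average. That value fixes an agent and a sequence $D_1,\dots,D_T$. ∎

Combining the upper and lower bounds gives the characterization stated in the abstract.

**Corollary 1.** *Let $T$, $K$ and $\nu$ exceed a suitable absolute constant, with $K$ and $\nu$ possibly infinite. Let $\lceil\log_2(T+1)\rceil\le B\le T$. Consider instances in which each agent has one constraint and at most $K$ actions, $\ln|\mathcal N|\le\nu$, and $|\mathcal G|\le T^3$. Then*
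$$\sup_{\text{instances}}\ \inf_{B\text{-bit protocols}}\ \sup_{\text{agents, adversaries}}\mathbb E\big[\max\{0,\mathrm{Reg}(\mathcal H^{\mathbb E[\mathbf c]})\}+\mathrm{CCV}\big]=\tilde\Theta\Big(\sqrt{T\min\{K,\nu,T^{1/3}\}}\Big),$$
*where adversaries must keep the agent's benchmark class nonempty.*

*Proof.* For the upper bound, use Theorem 1 with $J=1$ and $\delta=1/T$. For the lower bound, use Theorem 3 with $m=\big\lfloor\sqrt{\min\{K,\nu,T^{1/3}\}/6500}\big\rfloor$. ∎

## A The Unbiased Prediction Algorithm

We prove Lemma 1 using an exponential potential and the two-point randomization of Foster (1999).

The claim is trivial when $|I|<\Gamma$. For each triple $\iota=(w,I,\varsigma)$ with $w\in\mathcal W$, $|I|\ge\Gamma$ and $\varsigma=\pm1$, let $\eta_\iota=\sqrt{\Gamma/|I|}\le1$ and
$$Y_t^\iota=\exp\sum_{s\in I,\,s\le t}\Big(\varsigma\eta_\iota w_s(p_s)(y_s-p_s)-\eta_\iota^2-\eta_\iota/T\Big).$$

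In round $t$, call $\iota$ *active* if $t\in I$. Put $\mu_\iota=Y^\iota_{t-1}e^{-\eta_\iota^2-\eta_\iota/T}$ and
$$f(p)=\sum_{\iota\text{ active}}\mu_\iota\,\varsigma\,\eta_\iota\,w_t(p).$$
The forecaster predicts as follows.

- If $f(0)\le0$, it predicts 0.
- Otherwise, if $f(1)\ge0$, it predicts 1.
- Otherwise, there are adjacent points $p<p'$ of $P$ with $f(p)>0\ge f(p')$. It randomizes between them so that $\mathbb E f(p_t)=0$.

In every case, and for both outcomes $y$,
$$\mathbb E[f(p_t)(y-p_t)]\le\frac{\max|f|}T\le\sum_{\iota\text{ active}}\frac{\mu_\iota\eta_\iota}T.$$
In the third case, this holds because the left side equals $\mathbb E[f(p_t)(p-p_t)]$.

Condition on the past and on $(x_t,y_t)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\sum_{\iota\text{ active}}Y_t^\iota\le\sum_{\iota\text{ active}}\mu_\iota\big(1+\eta_\iota^2+\eta_\iota/T\big)\le\sum_{\iota\text{ active}}Y^\iota_{t-1}.$$
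So $\sum_\iota Y_t^\iota$ is a nonnegative supermartingale with initial value at most $2|\mathcal W|T^2$. By Markov's inequality, with probability at least $1-\delta$, every $Y_T^\iota$ is at most $e^\Gamma$. On that event,
$$\varsigma\sum_{t\in I}w_t(p_t)(y_t-p_t)\le\Gamma/\eta_\iota+\eta_\iota|I|+1\le3\sqrt{\Gamma|I|}.\qquad∎$$

## B Standard Inequalities

**Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). With $k$ experts, learning rate $\eta$, and $n$ rounds of gains in $[-\ell,\ell]$, the regret is at most $(\ln k)/\eta+\eta\ell^2n/2$.

**Azuma–Hoeffding.** If $X_1,\dots,X_n$ are martingale differences with $|X_i|\le C$, then $\Pr[|\sum_iX_i|>x]\le2e^{-x^2/(2nC^2)}$.

**Divergences.** With natural logarithms, Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For Bernoulli laws, $\mathrm{KL}(p\,\|\,q)\le(p-q)^2/(q(1-q))$.
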